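# The Fourth-Moment Threshold for Envelope Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Envelope quantile regression (EQR) uses the covariance matrix of the predictors to lower the asymptotic variance of a quantile regression estimator at a fixed distribution. We determine how much of this gain any method can retain when it must work uniformly over predictors with $E\|X\|^q\le M$, where $q>2$. We assume a fixed number of predictors, a known envelope dimension, separated eigenvalues and Lipschitz conditional densities. Performance is evaluated at, or near, an interior distribution with more than four moments, such as a normal design. If $q<4$, the shortest honest equal-tailed interval and the local minimax risk are, to first order, those of efficient quantile regression without an envelope. If $q>4$, the full gain is available. At $q=4$ we find both constants exactly. The interval constant balances a Gaussian shift against a Poisson number of outliers that fail to appear in the sample, and one data-driven interval attains it. If the immaterial predictors are mean independent of the material ones, honest intervals can approach the full gain for every $q>2$.

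*Key words and phrases:* Envelope model, honest confidence interval, local minimax risk, moment condition, quantile regression.

## 1. Introduction

Envelope models originate with Cook, Li and Chiaromonte (2010), who linked regression coefficients to a reducing subspace of a covariance matrix. Cook, Helland and Su (2013) developed the version in which that matrix is the covariance of the predictors. Ding, Su, Zhu and Wang (2021), henceforth DSZW, carried the idea to quantile regression (QR). They proved that their generalized method of moments (GMM) estimator is asymptotically at least as efficient as the standard QR estimator, with no parametric assumptions. Zhou, Cook and Zou (2020) gave a parallel theory for Huber regression.

These guarantees hold one distribution at a time. DSZW assume a bounded third moment of the predictors in their condition (C3), and a finite fourth moment through (C2). Inference for standard QR is uniformly valid under a bound on any moment of order above two, and exact finite-sample procedures also exist (Chernozhukov, Hansen and Jansson (2009)). It is natural to ask whether the envelope gain can be made uniform in the same way, perhaps with a more robust estimator.

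This article answers the question for all estimators and all equal-tailed intervals. There are three contributions.

First, under a moment bound of order $q<4$, no gain is possible. This includes the order $q=3$ of DSZW. An honest interval cannot benefit from the envelope to first order even when the data are in fact normal. The EQR Wald interval, whenever it is asymptotically shorter than the QR interval, has worst-case coverage tending to zero.

Second, at $q=4$ we obtain the exact optimal interval length and the exact local minimax risk. Whenever the envelope offers a pointwise gain, both lie strictly between their values with and without the envelope. We construct an interval that attains the optimal length without knowing the true distribution.

Third, we trace the obstruction to the assumption that the material and immaterial parts are only *uncorrelated*. Mean independence removes it.

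Several ingredients come from earlier work. Hiding a change of a moment in a rare event is the device of Bahadur and Savage (1956); Devroye et al. (2016) use it to obtain rates for means under weak moment bounds. Romano (2004) explains the role of uniform integrability in uniform inference. Romano and Wolf (2000) and Ramdas and Martinez-Taboada (2026) construct efficient honest confidence sets for bounded and unbounded means, respectively. This literature suggests four as the critical order for a procedure based on covariances. Our case $q>4$ is a uniform version of the classical efficiency calculation (Chamberlain (1987); Newey and Powell (1990)).

Closest to our critical case are Donoho (1994) and Armstrong and Kolesár (2021), from whom we borrow the duality between bias and variance. In their problems the set of possible biases is given. In ours, a larger bias requires more frequent outliers, which are more likely to be seen. The optimal constant therefore contains a Poisson probability. We are not aware of an earlier result of this form.

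Section 2 sets up the model and Section 3 states the bounds. Section 4 constructs the optimal interval, and Section 5 evaluates the bounds in an example. Section 6 treats mean independence, and Section 7 concludes. All proofs are in the Supplementary Material that follows.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\dagger$ is the Moore–Penrose inverse. We write $Z$ for a standard normal variable, $\Phi$ for its distribution function, and $z(a)=\Phi^{-1}(1-a)$. Total variation distance is denoted by $\mathrm{TV}$.

## 2. EQR under a Moment Bound

### 2.1. A brief review of EQR

We observe $n$ independent copies of $(X,Y)$, with $X\in\mathbb R^p$ of mean $m$ and covariance $\Sigma$. Let $W=(1,X^T)^T$ and $\theta=(\mu,\beta^T)^T$. The model is $Y=W^T\theta+\varepsilon$, where the conditional $\tau$-quantile of $\varepsilon$ is zero.

The envelope $\mathcal E$ is the smallest reducing subspace of $\Sigma$ that contains $\beta$. Let $u$ be its dimension, $\Pi$ the projection onto it, and $Q=I-\Pi$. The material part $\Pi X$ and the immaterial part $QX$ are uncorrelated. Our target is a contrast $\psi=c^T\theta$, with $c\ne0$.

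Fix $\tau\in(0,1)$, $1\le u<p$, $q>2$ and constants $L,M$. Let $\mathcal P_q=\mathcal P_q(L,M)$ consist of the laws satisfying the following conditions.

**(A1)** $\|\theta\|\le L$. For every $x\in\mathbb R^p$, the conditional law of $\varepsilon$ has $\tau$-quantile zero and a density $f(\cdot|x)$ that is bounded by $L$, is $L$-Lipschitz, and has $f(0|x)\ge1/L$.

**(A2)** $\Sigma\succeq I/L$ and $\beta=\sum_{j=1}^u\eta_j\gamma_j$, where $|\eta_j|\ge1/L$ and the $\gamma_j$ are orthonormal eigenvectors of $\Sigma$. Each corresponding eigenvalue $\ell_j$ is simple and at distance at least $1/L$ from the rest of the spectrum.

**(A3)** $E\|X\|^q\le M$ and $E\|X\|^4<\infty$. For every symmetric $A$, $\mathrm{var}\{(X-m)^TA(X-m)\}\ge\|A\|^2/L$.

Thus the envelope model holds exactly, with known dimension, at every member of $\mathcal P_q$.

We call $P_0$ a *reference law* if it belongs to $\mathcal P_q(L_0,M_0)$ for some $L_0<L$ and $M_0<M$, and if $X$ has a finite moment of some order above four under $P_0$.

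### 2.2. The envelope as a control variate

For $\Sigma'$ near $\Sigma$, let $\Pi(\Sigma')$ be the spectral projection for the $u$ eigenvalues near $\ell_1,\dots,\ell_u$. First-order eigenvector perturbation gives, uniformly over $\mathcal P_q$,

$$\Pi(\Sigma+H)\beta=\beta+\mathcal T(H)+O(\|H\|^2),\qquad \mathcal T(H)=\sum_{j=1}^u\eta_j(\ell_jI-\Sigma)^\dagger QH\gamma_j. \tag{2.1}$$

For $w\in\mathcal E^\perp$, let $\bar w=(0,w^T)^T$ and let $A_w$ be the symmetric part of $\sum_j\eta_j(\ell_jI-\Sigma)^\dagger w\gamma_j^T$. Then $\mathrm{tr}(A_wH)=w^T\mathcal T(H)$ for symmetric $H$. Put

$$V_w=(X-m)^TA_w(X-m),\qquad b(w)=\lambda_{\max}(A_w).$$

The diagonal blocks of $A_w$ relative to $\mathcal E\oplus\mathcal E^\perp$ vanish. Hence $EV_w=0$, the spectrum of $A_w$ is symmetric about zero, and $b(w)$ is the operator norm of $A_w$. Since $w\mapsto A_w$ is linear and injective, $b$ is a norm.

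Let $\tilde\theta$ be the QR estimator with weights $\omega(X_i)\in[1/L,L]$, and let $\hat Q$ estimate $Q$ from the sample covariance matrix. Because $Q\beta=0$, the estimator

$$\hat\psi(w)=c^T\tilde\theta-w^T\hat Q\tilde\beta \tag{2.2}$$

is consistent for every $w$. By (2.1), its influence function is

$$\iota_{\omega,w}=(c-\bar w)^TU^{-1}\omega(X)W\{\tau-I(\varepsilon<0)\}+V_w,\qquad U=E\{\omega(X)f(0|X)WW^T\}. \tag{2.3}$$

The GMM estimator of DSZW also has this form, with $\omega=1$ and the variance-minimizing $w$. Indeed, its usual first-order expansion is linear in the unconstrained estimators of $\theta$ and $\Sigma$, and it is exact on the tangent space $\{Q\,d\beta=\mathcal T(d\Sigma)\}$.

With the efficient weight $\omega=f(0|\cdot)$, the variance of (2.3) is

$$\sigma^2(w)=(c-\bar w)^TJ^{-1}(c-\bar w)+EV_w^2,\qquad J=\frac{E\{f(0|X)^2WW^T\}}{\tau(1-\tau)}.$$

## 3. Theoretical Results

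Fix a reference law $P_0$, with parameters $\theta_0$ and $\psi_0$. The quantities of Section 2.2 are evaluated at $P_0$. We begin with a finite-sample statement: a confidence set that is valid on the envelope model is nearly valid at neighboring laws that violate it.

**Theorem 1.** *There are $C_1,\Delta_0>0$, depending only on $P_0$ and the class, with the following property. Let $P$ satisfy (A1), have the same predictor distribution as $P_0$, and have $\|\theta(P)-\theta_0\|\le\Delta$, where $0<\Delta\le\Delta_0$. Put $\epsilon=C_1\Delta^{q/(q-2)}$. Then some $P^*\in\mathcal P_q$ satisfies $\theta(P^*)=\theta(P)$ and $P^*\ge(1-\epsilon)P$. Consequently, for every $n$ and every confidence set $\mathcal C_n$,*

$$P\{\theta(P)\notin\mathcal C_n\}\le(1-\epsilon)^{-n}\sup_{P'\in\mathcal P_q}P'\{\theta(P')\notin\mathcal C_n\}.$$

The proof is in Section A. The factor $(1-\epsilon)^{-n}$ tends to one when $\Delta=o(n^{-(q-2)/q})$. This range includes all root-$n$ neighborhoods exactly when $q<4$.

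To state the sharp bounds, fix $\alpha\in(0,1/2)$. For $s,t\ge0$, define

$$k(s,t)=\sup_{0\le\lambda<\log(1/\alpha)}\big\{s\,z(\alpha e^\lambda)+t\sqrt\lambda\big\}.$$

For $0\le D\le\infty$, define

$$K(D)=\min_{w\in\mathcal E^\perp}k\big(\sigma(w),\sqrt D\,b(w)\big),\qquad R(D)=\min_{w\in\mathcal E^\perp}\{\sigma^2(w)+D\,b^2(w)\}, \tag{3.1}$$

where $D=\infty$ forces $w=0$.

Here $R(\infty)=c^TJ^{-1}c$ is the efficiency bound for QR without an envelope, and $R(0)$ is its envelope counterpart. If $f(0|x)$ is constant, these are the variances in Theorems 1 and 2 of DSZW. At $D=0$ and $D=\infty$ we have $K=z(\alpha)\sqrt R$. The relevant value of $D$ is

$$D_q=\begin{cases}\infty,&2<q<4,\\ M-E_0\|X\|^4,&q=4,\\ 0,&q>4.\end{cases}$$

An interval $[\psi_n^-,\psi_n^+]$ is called *honest* if each of its tails is uniformly controlled:

$$\limsup_n\sup_{P\in\mathcal P_q}P\{\psi_n^+<\psi(P)\}\le\alpha,\qquad \limsup_n\sup_{P\in\mathcal P_q}P\{\psi_n^->\psi(P)\}\le\alpha.$$

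**Theorem 2.** (1) *For every honest interval, every reference law $P_0$ and every $t<K(D_q)$,*

$$\liminf_nP_0\{\sqrt n(\psi_n^+-\psi_0)>t\}>\tfrac12,\qquad \liminf_nP_0\{\sqrt n(\psi_0-\psi_n^-)>t\}>\tfrac12.$$

*In particular, if $\sqrt n(\psi_n^+-\psi_n^-)$ converges in $P_0$-probability to a constant, that constant is at least $2K(D_q)$.*

(2) *The interval of Section 4 is honest. At every reference law, its length multiplied by $\sqrt n$ converges in probability to $2K(D_q)$.*

The two parts are proved in Sections C and D.

The formula for $k$ has the following meaning. Suppose that outliers of size $n^{1/4}$ occur with probability $\lambda/n$ and contribute $D$ to the fourth moment. With probability about $e^{-\lambda}$, none is observed. On that event, $\sqrt n\,\hat\psi(w)$ can have bias $\sqrt{\lambda D}\,b(w)$, while the interval can afford a conditional error rate of $\alpha e^\lambda$. The theorem says that guarding against the worst $\lambda$ is both necessary and sufficient.

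For point estimation, we consider the worst risk near $P_0$.

**Theorem 3.** *At every reference law,*

$$\lim_{a\to\infty}\lim_{\rho\downarrow0}\liminf_{n\to\infty}\ \inf_{\hat\psi_n}\ \sup_{P\in\mathcal P_q:\ \mathrm{TV}(P,P_0)\le\rho}E_P\min\big[n\{\hat\psi_n-\psi(P)\}^2,a\big]=R(D_q).$$

*The same holds with $\limsup_n$ in place of $\liminf_n$.*

The proof is also in Sections C and D. The next result, proved in Section B, compares the two constants.

**Proposition 1.** *Let $0<D<\infty$ and $\Lambda=\log\{1/(2\alpha)\}$. Then*

$$z(\alpha)\sqrt{R(D/2)}\le K(D)\le\sqrt{2\Lambda R(D/2)}.$$

*If $R(0)<R(\infty)$, then $R(0)<R(D)<R(\infty)$ and $K(0)<K(D)<K(\infty)$.*

Thus $K(D)/z(\alpha)\to\sqrt{R(D/2)}$ as $\alpha\to0$. At high confidence, an honest interval pays for half of the unused fourth moment, whereas a minimax estimator pays for all of it.

Our last result in this section describes what happens when these costs are ignored. It is proved in Section C.

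**Proposition 2.** *Let $q\le4$. Suppose that, at a reference law, $\hat\psi_n$ is asymptotically linear with influence function (2.3), where $w\ne0$, and let $s^2$ be the variance of that function. Suppose also that $t_n\to t<\infty$ in $P_0$-probability. Then*

$$\liminf_n\sup_{P\in\mathcal P_q}P\{\sqrt n|\hat\psi_n-\psi(P)|>t_n\}\ge\sup_{\lambda>0}e^{-\lambda}\Pr\big\{|sZ+\sqrt{\lambda D_q}\,b(w)|>t\big\}.$$

*For $q<4$, the right-hand side is one.*

This covers the EQR Wald interval for every contrast on which EQR has a strict gain, with any standard error that is consistent at $P_0$. It does not contradict the pointwise theorems of DSZW. It shows that they cannot be made uniform under a third-moment bound.

## 4. Estimation

Given a weight function $\omega$ and a sample of size $n$, compute the weighted QR estimator $\tilde\theta$ and its residuals $\tilde\varepsilon_i$. With $h=1/\log n$, estimate its asymptotic covariance as in Powell (1991):

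$$\hat U=\frac1{2nh}\sum_i\omega(X_i)I(|\tilde\varepsilon_i|\le h)W_iW_i^T,\qquad \hat C=\hat U^\dagger\Big\{\frac{\tau(1-\tau)}n\sum_i\omega(X_i)^2W_iW_i^T\Big\}\hat U^\dagger.$$

Among the eigenvectors of the sample covariance matrix $S$, select the $u$ that have the largest absolute inner products with $\tilde\beta$. These give plug-in estimates $\hat\Pi$, $\hat Q$ and $\hat A_v$.

For $w\in\mathbb R^p$, put $v=\hat Qw$ and $\hat b(w)=\lambda_{\max}(\hat A_v)$. Let $\hat\sigma^2(w)$ be $(c-\bar v)^T\hat C(c-\bar v)$ plus the sample variance of $(X_i-\bar X)^T\hat A_v(X_i-\bar X)$. Set $\hat D=(M-n^{-1}\sum_i\|X_i\|^4)_+$ if $q=4$, and $\hat D=0$ if $q>4$. Finally, let

$$\hat k(w)=k\big(\hat\sigma(w),\hat D^{1/2}\hat b(w)\big).$$

Set aside two pilot samples of size $N=\lfloor\sqrt n\rfloor$. They are a vanishing fraction of the data, so we continue to write $n$ for the size of the main sample.

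**Step 1.** Fit unweighted QR on the first pilot, and put $h=1/\log N$. Cover $[-\log N,\log N]^p$ by disjoint cubes of side $h$. On each occupied cube, let $\hat\omega$ be the average of $I(|\tilde\varepsilon_i|\le h)/(2h)$, clipped to $[1/L,L]$. Put $\hat\omega=1$ elsewhere. Use $\omega=\hat\omega$ from now on. If $q<4$, report $c^T\tilde\theta\pm z(\alpha)(c^T\hat Cc/n)^{1/2}$ from the main sample and stop.

**Step 2.** On the second pilot, let $\hat w$ minimize $\hat k(w)$ over $\|w\|\le C_0$. Here $C_0$ is any constant for which this ball contains $\{w:\sigma(w)\le\sigma(0)\}$ throughout $\mathcal P_q$. Such a constant exists because the eigenvalues of $J$ are uniformly bounded above and away from zero.

**Step 3.** Let $r_n=n^{1/4}/\log n$. On the main sample, report

$$\hat\psi(\hat w)\pm\frac{\hat k(\hat w)}{\sqrt n}\quad\text{if }\max_i\|X_i\|\le r_n,\qquad\qquad c^T\tilde\theta\pm\frac{\log n}{\sqrt n}\quad\text{otherwise}.$$

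The second interval in Step 3 is deliberately wide. It leaves the whole error probability available for samples without outliers, which are asymptotically the only samples that a reference law produces.

## 5. A Numerical Illustration

Take the simulation design of DSZW with its heteroscedastic term removed. The predictors are centered normal, with $p=10$, $u=2$, $(\ell_1,\ell_2)=(50,100)$ and all other eigenvalues equal to one. Further, $\eta_1^2=\eta_2^2=125$, $\varepsilon\sim N(0,25)$ and $\tau=1/2$.

Let $\psi=v^T\beta$ for a fixed unit vector $v$ that is immaterial under $P_0$, and put $a=\sum_j\eta_j\gamma_j/(\ell_j-1)$. Then $V_w=(w^TX)(a^TX)$ and $b(w)=\|w\|\|a\|/2$. Minimizing the quadratic in (3.1) gives

$$\frac{R(\infty)}{R(D)}=1+\frac{25\pi/2}{a^T\Sigma a+D\|a\|^2/4}\approx1+\frac{39.27}{3.878+0.01620D}.$$

Here $E_0\|X\|^4=49{,}980$. Table 1 evaluates this formula and the lower bound of Proposition 1.

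*Table 1. The best possible gain over QR when $q=4$ (rounded).*

| $M/E_0\Vert X\Vert^4$ | $\downarrow1$ | 1.01 | 1.1 | 2 |
|---|---|---|---|---|
| Efficiency $R(\infty)/R(D_4)$ | 11.1 | 4.28 | 1.46 | 1.05 |
| Lower bound on relative length $K(D_4)/K(\infty)$ | 0.300 | 0.410 | 0.728 | 0.955 |

A fourth-moment bound 10% above the truth reduces an elevenfold efficiency gain to a factor of 1.46. In the same class, Proposition 2 with $\lambda=1/2$ shows that the nominal 95% EQR Wald interval has asymptotic worst-case coverage below 48%. These figures are specific to the Euclidean norm in (A3).

## 6. EQR under Mean Independence

Let $\mathcal P_q^*$ be the subclass of $\mathcal P_q$ on which

$$E(QX\mid\Pi X)=Qm. \tag{6.1}$$

This holds, for example, for elliptical predictors. Under (6.1), $QX$ is uncorrelated with every bounded function of $\Pi X$. One factor in the covariance equation can therefore be truncated without creating bias.

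**Theorem 4.** *Let $q>2$, let $P_0\in\mathcal P_q^*$ be a reference law, and let $\epsilon>0$. There is an interval, honest over $\mathcal P_q^*$, whose length multiplied by $\sqrt n$ converges in $P_0$-probability to a limit of at most $2K(0)+\epsilon$.*

The proof is in Section E. The tuning of this interval depends on $P_0$ and $\epsilon$, but its validity does not. We do not claim that $K(0)$ is optimal on the smaller class.

## 7. Discussion

The QR equations involve the predictors linearly, whereas the envelope equations involve them quadratically. This difference is invisible in a pointwise limit at a light-tailed distribution, but it governs the uniform theory. To report a shorter honest interval, one needs information beyond uncorrelatedness and a third-moment bound. A moment bound of order above four suffices, as does (6.1). A bound of order exactly four recovers part of the gain, in the amount given by (3.1).

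Our results concern fixed $p$, known $u$ and separated eigenvalues. Theorem 2 is about equal-tailed intervals and the medians of their endpoints. It does not identify the smallest expected length among all confidence sets.

## Supplementary Material

We write $C$ for constants that may change from line to line. For $\delta\in\mathbb R^{p+1}$, $\delta_\mu$ is its first coordinate and $\delta_\beta$ collects the others. For a function $g$ of $X$, put $G_g=E_0\{g(X)(X-m)(X-m)^T\}$.

### A. Proof of Theorem 1

Since $\beta_0\ne0$, there is an orthogonal matrix $O$ with $\|O-I\|\le C\Delta$ such that $\beta(P)$ is a positive multiple of $O\beta_0$. Put

$$\Sigma^*=O\Sigma O^T+\|O\Sigma O^T-\Sigma\|\,I.$$

Then $0\preceq\Sigma^*-\Sigma\preceq C\Delta I$. Let $P^*$ have the same conditional law of $Y$ given $X$ as $P$, and the predictor law

$$(1-\epsilon)P_{0,X}+\epsilon\,N\big(m,\ \Sigma+(\Sigma^*-\Sigma)/\epsilon\big).$$

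Clearly $P^*\ge(1-\epsilon)P$, and (A1) holds with coefficient $\theta(P)$.

The predictor law has mean $m$ and covariance $\Sigma^*$. The eigenvalue gaps are unchanged, and the coordinates of $\beta(P)$ along the $O\gamma_j$ are $\eta_j\{1+O(\Delta)\}$. Thus (A2) holds for small $\Delta$.

The variance in (A3) is at least $(1-\epsilon)\|A\|^2/L_0$, and the fourth moment is finite. Also,

$$E^*\|X\|^q\le M_0+C\epsilon+C\Delta^{q/2}\epsilon^{1-q/2}=M_0+C\epsilon+CC_1^{1-q/2}.$$

Choose $C_1$ large and then $\Delta_0$ small to obtain (A3). The last assertion follows by taking product measures. ∎

### B. The saddle point

**Lemma 1.** *Let $0\le D<\infty$. The minimum defining $K(D)$ has a unique minimizer $w_*$, and $\sigma(w_*)\le\sigma(0)$. The value $K(D)$ is unchanged if $\lambda$ is restricted to $[0,\Lambda]$. Moreover, there are $\lambda\in[0,\Lambda)$, $\delta\in\mathbb R^{p+1}$, a centered $g\in L^2(P_{0,X})$ and $H\succeq0$ such that*

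$$Q\delta_\beta=\mathcal T(G_g+H) \tag{B.1}$$

*and, with $d=z(\alpha e^\lambda)>0$,*

$$(\mathrm{tr}H)^2=\lambda D,\qquad \delta^TJ\delta+E_0g^2=d^2,\qquad c^T\delta=K(D). \tag{B.2}$$

*If $D=0$, then $\lambda=0$.*

*Proof.* By (A3) and $c\ne0$, $\sigma$ never vanishes. It is the Hilbert norm of an injective affine function of $w$ whose range omits zero. Hence it is smooth, coercive and strictly convex. The function $\lambda\mapsto z(\alpha e^\lambda)$ is concave, being the inverse of the decreasing concave function $x\mapsto\log\{\Phi(-x)/\alpha\}$.

It follows that

$$F(w,\lambda)=z(\alpha e^\lambda)\sigma(w)+\sqrt{\lambda D}\,b(w)$$

is convex in $w$ and concave in $\lambda$ on $\mathcal E^\perp\times[0,\Lambda]$. The minimax theorem (Sion (1958)), the compactness of $[0,\Lambda]$ and the coercivity of $F(\cdot,0)$ give a saddle point $(w_*,\lambda)$. Its value is positive, whereas $F(0,\Lambda)=0$. Therefore $\lambda<\Lambda$.

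By concavity, $\lambda$ then maximizes $F(w_*,\cdot)$ on all of $[0,\log(1/\alpha))$. So the saddle value is $K(D)$. Every minimizer in the definition of $K(D)$ minimizes the strictly convex function $F(\cdot,\lambda)$, which gives uniqueness. Also $z(\alpha)\sigma(w_*)\le K(D)\le z(\alpha)\sigma(0)$. If $D=0$, then $F(w_*,\cdot)$ is strictly decreasing, so $\lambda=0$.

We have $b(w)=\max\{\mathrm{tr}(A_wH):H\succeq0,\ \mathrm{tr}H=1\}$. The subgradient condition at $w_*$ therefore provides $H\succeq0$ with $\mathrm{tr}H=\sqrt{\lambda D}$ and $\mathrm{tr}(A_{w_*}H)=\sqrt{\lambda D}\,b(w_*)$, such that

$$\frac d{\sigma(w_*)}\big\{-\bar v^TJ^{-1}(c-\bar w_*)+E_0(V_vV_{w_*})\big\}+\mathrm{tr}(A_vH)=0\quad\text{for all }v\in\mathcal E^\perp.$$

Set $\delta=dJ^{-1}(c-\bar w_*)/\sigma(w_*)$ and $g=dV_{w_*}/\sigma(w_*)$. The last display is then (B.1), and $\delta^TJ\delta+E_0g^2=d^2$. Taking $v=w_*$ yields

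$$c^T\delta=(c-\bar w_*)^T\delta+\bar w_*^T\delta=d\,\sigma(w_*)+\sqrt{\lambda D}\,b(w_*)=K(D).\qquad∎$$

*Proof of Proposition 1.* The function $\Phi(-x)e^{x^2/2}$ decreases on $[0,\infty)$. Hence, for $0\le\lambda\le\Lambda$,

$$z(\alpha)^2-2\lambda\le z(\alpha e^\lambda)^2\le2\Lambda-2\lambda.$$

The two bounds follow from Lemma 1 and the identity

$$\max_{0\le\lambda\le y^2/2}\{s(y^2-2\lambda)^{1/2}+t\sqrt\lambda\}=y(s^2+t^2/2)^{1/2}.$$

Now suppose that $R(0)<R(\infty)$. The unique minimizer of $\sigma$ is nonzero, so $R(D)>R(0)$ for every $D>0$. The lower bound then gives $K(D)>K(0)$.

By concavity, $z(\alpha e^\lambda)\le z(\alpha)-c_\alpha\lambda$ for some $c_\alpha>0$. Thus $k(s,t)\le z(\alpha)s+t^2/(4c_\alpha s)$. In both problems of (3.1), the cost of $D$ is therefore $O(\|w\|^2)$ near zero. Since $\sigma$ has a nonzero gradient at zero, both minima are strictly below their values at $w=0$. ∎

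### C. Lower bounds

**Lemma 2.** *Let $P_0$ be a reference law, $\delta\in\mathbb R^{p+1}$, and $g$ a bounded centered function of $X$. Assume one of the following:*

*(a) $q<4$, $g=0$ and $\lambda=0$;*

*(b) $q\ge4$, $\lambda=0$, and (B.1) holds with $H=0$;*

*(c) $q=4$, $\lambda>0$, and (B.1) holds with $H\succeq0$ and $(\mathrm{tr}H)^2<\lambda D_4$.*

*For every small $h>0$, there are laws $P_n$ and $\tilde P_n$ with the following properties.*

1. *$P_n\in\mathcal P_q$ for large $n$, $\mathrm{TV}(P_n,P_0)\to0$, and $\sqrt n\{\theta(P_n)-\theta_0\}\to\delta$.*
2. *For all statistics $0\le\phi_n\le1$ of $n$ observations, $E_{P_n}\phi_n\ge e^{-\lambda}E_{\tilde P_n}\phi_n-o(1)$.*
3. *Under $P_0$,*
$$\log\frac{d\tilde P_n^{\,n}}{dP_0^n}=\frac1{\sqrt n}\sum_ir(X_i,\varepsilon_i)-\frac12E_0r^2+o_P(1),\qquad r=g+\delta^TW\,s_h(X,\varepsilon).$$

*The function $s_h$ does not depend on $\delta$ or $g$. It satisfies $E_0(s_h|X)=0$ and $E_0[\{\tau-I(\varepsilon<0)\}s_h|X]=f(0|X)$. As $h\to0$, $E_0r^2\to E_0g^2+\delta^TJ\delta$.*

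*Proof.* We first move the conditional quantile. Let $\theta_n=\theta_0+\{\delta+o(1)\}/\sqrt n$ be any sequence, and put $t_n(x)=(1,x^T)(\theta_n-\theta_0)$. Let $\chi(e|x)$ be the function $\min\{1,\max(0,e/h)\}$ minus its mean under $f(\cdot|x)$. Uniformly in $x$,

$$\nu(t,x):=-\int_{-\infty}^t\chi(e|x)f(e|x)\,de=\tau(1-\tau)+O(h+|t|).$$

Where $|t_n(x)|\le1/\log n$, give $Y-W^T\theta_0$ the conditional density

$$f(e|x)\{1+a_n(x)\chi(e|x)\},\qquad a_n(x)=\frac{\int_0^{t_n(x)}f(e|x)\,de}{\nu(t_n(x),x)}.$$

Its $\tau$-quantile is exactly $t_n(x)$. At all other $x$, use the density $f(e-t_n(x)|x)$ and set $a_n(x)=0$. Since $\sup_x|a_n(x)|\to0$, $\chi$ is bounded and Lipschitz, and $L_0<L$, this conditional law satisfies (A1) with coefficient $\theta_n$ for large $n$. Let $P_n^\circ$ combine it with the predictor law $(1+g/\sqrt n)P_{0,X}$.

Define $\tilde P_n$ by

$$\frac{d\tilde P_n}{dP_0}=(1+g/\sqrt n)(1+a_n\chi)=:1+r^{(n)}/\sqrt n.$$

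Markov's inequality gives $nP_0\{|t_n(X)|>1/\log n\}\to0$, so $\mathrm{TV}(P_n^\circ,\tilde P_n)=o(1/n)$. We have $E_0r^{(n)}=0$ and $\sqrt n|a_n|\le C\|W\|$. By dominated convergence, $r^{(n)}\to r$ in $L^2(P_0)$, with

$$s_h=f(0|X)\chi(\varepsilon|X)/\nu(0,X).$$

Expanding the logarithm gives property 3. The statements about $s_h$ follow from the definition of $\nu$ and from $E_0(\chi^2|X)=\tau(1-\tau)+O(h)$.

It remains to find $P_n\in\mathcal P_q$, with coefficient $\theta_n$, such that $P_n\ge[1-\{\lambda+o(1)\}/n]P_n^\circ$. Properties 1 and 2 follow from this.

In case (a), take $\theta_n=\theta_0+\delta/\sqrt n$ and apply Theorem 1 to $P_n^\circ$. Its $\epsilon$ is $O(n^{-q/(2q-4)})=o(1/n)$.

In cases (b) and (c), use the predictor law

$$(1-\lambda/n)(1+g/\sqrt n)P_{0,X}+(\lambda/n)\,\mathrm{Law}(X+n^{1/4}\xi).$$

Here $X\sim P_{0,X}$, and $\xi$ is an independent symmetric vector with $\|\xi\|^2=\mathrm{tr}H/\lambda$ and $\lambda E\xi\xi^T=H$. Such a vector is obtained by choosing an eigenvector of $H$ with probability proportional to its eigenvalue, scaling it and attaching a random sign. In case (b) the second component is absent.

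The covariance of this law is $\Sigma_n=\Sigma+(G_g+H)/\sqrt n+O(1/n)$. Put

$$\mu_n=\mu_0+\delta_\mu/\sqrt n,\qquad \beta_n=\Pi(\Sigma_n)(\beta_0+\delta_\beta/\sqrt n).$$

Then (A2) holds for large $n$. By (2.1) and (B.1), $\sqrt n(\theta_n-\theta_0)\to\delta$. Complete $P_n$ with the conditional law constructed above for this $\theta_n$.

The $q$th moment tends to $E_0\|X\|^q<M$ in case (b), and to $E_0\|X\|^4+(\mathrm{tr}H)^2/\lambda<M$ in case (c). The first mixture component alone supplies the variance bound in (A3). ∎

*Proof of Theorem 2(1).* If $q\ge4$, take $\lambda,d,\delta,g,H$ from Lemma 1 with $D=D_q$. If $q<4$, take $\lambda=0$, $d=z(\alpha)$, $g=0$, $H=0$ and $\delta=dJ^{-1}c/\sigma(0)$.

Multiply $(\delta,g,H)$ by a number slightly below one, keeping $\lambda$ and $d$ fixed. If $q\ge4$, replace $g$ by a bounded centered approximation in $L^2$, and adjust $Q\delta_\beta$ to preserve (B.1). The adjustment is small because $g\mapsto G_g$ is continuous on $L^2$. For small $h$, Lemma 2 now applies with

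$$c^T\delta>t,\qquad E_0r^2<d^2.$$

Let $\mathcal A_n=\{\psi_n^+<\psi(P_n)\}$. Honesty and property 2 give $\limsup\tilde P_n(\mathcal A_n)\le\alpha e^\lambda=\Phi(-d)$. Property 3 and the Neyman–Pearson lemma then give

$$\limsup_n P_0(\mathcal A_n)\le\Phi\{(E_0r^2)^{1/2}-d\}<\tfrac12.$$

Outside $\mathcal A_n$, we have $\sqrt n(\psi_n^+-\psi_0)\ge c^T\delta+o(1)>t$. This proves the first inequality. The second follows on replacing $c$ by $-c$, which leaves $K$ unchanged. The two events intersect with probability bounded away from zero, which gives the statement on length. ∎

*Proof of Proposition 2.* Apply Lemma 2 with $g=0$. The identities for $s_h$ give $E_0(\iota_{\omega,w}r)=(c-\bar w)^T\delta$. By Le Cam's third lemma, under $\tilde P_n$,

$$\sqrt n\{\hat\psi_n-\psi(P_n)\}\to N(-w^T\delta_\beta,\ s^2)$$

in distribution. Also $t_n\to t$ by contiguity.

If $q<4$, then $\lambda=0$ and $w^T\delta_\beta$ can be arbitrarily large. If $q=4$, let $y$ be a unit top eigenvector of $A_w$, and take $H=a\sqrt{\lambda D_4}\,yy^T$ and $\delta_\beta=\mathcal T(H)$, with $0<a<1$. Then $w^T\delta_\beta=a\sqrt{\lambda D_4}\,b(w)$. Apply property 2 and let $a\uparrow1$. ∎

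*Proof of the lower bound in Theorem 3.* In cases (a) and (b) of Lemma 2, apply the lemma to $(t\delta,tg)$ for each $t\in\mathbb R$. This gives a locally asymptotically normal family with information $E_0r^2$, in which the target has derivative $c^T\delta$. By the local asymptotic minimax theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) and property 2, for every $\rho>0$ the limiting minimax risk is at least

$$E\min\{Z^2(c^T\delta)^2/E_0r^2,\ a\}.$$

Choose $(\delta,g)$ as in the proof of Theorem 2(1), using $D=0$ when $q\ge4$. The ratio $(c^T\delta)^2/E_0r^2$ then approaches $R(\infty)$ if $q<4$, and $R(0)$ if $q\ge4$. This settles $q\ne4$.

For $q=4$, we apply the bound just proved at nearby reference laws. Fix $D'<D_4$ and a symmetric random unit vector $\xi$ independent of $X$. Let $P_\epsilon$ have the predictor law

$$(1-\epsilon)P_{0,X}+\epsilon\,\mathrm{Law}\{X+(D'/\epsilon)^{1/4}\xi\},$$

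whose covariance is $\Sigma_\epsilon=\Sigma+O(\sqrt\epsilon)$. Give it the coefficients $\mu_0$ and $\Pi(\Sigma_\epsilon)\beta_0$, and the error densities of $P_0$.

As $\epsilon\to0$, the fourth moment tends to $E_0\|X\|^4+D'<M$, so $P_\epsilon$ is eventually a reference law. It converges to $P_0$ in total variation, by continuity of translation in $L^1$. Its matrix $J$ converges to that of $P_0$. The variance of $(X-m)^TA(X-m)$ converges to its value under $P_0$ plus $D'E(\xi^TA\xi)^2$. Hence $R(0)$, evaluated at $P_\epsilon$, tends to

$$\min_w\{\sigma^2(w)+D'E(\xi^TA_w\xi)^2\}.$$

The expression in braces is convex in $w$ and linear in the law of $\xi$, which ranges over a weakly compact convex set. By the minimax theorem, the supremum of the minimum over that law is $R(D')$. Let $D'\uparrow D_4$ and $a\to\infty$. ∎

### D. Upper bounds

**Lemma 3.** *Let $P_n\in\mathcal P_q$, let $\omega_n$ take values in $[1/L,L]$, and let $w_n\in\mathbb R^p$ be bounded, all nonrandom. Evaluate population quantities at $P_n$, and put $v_n=Q_nw_n$ and $C_n=\tau(1-\tau)U_n^{-1}E(\omega_n^2WW^T)U_n^{-1}$. Then*

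$$\sqrt n(\tilde\theta-\theta_n)=U_n^{-1}\frac1{\sqrt n}\sum_i\omega_n(X_i)W_i\{\tau-I(\varepsilon_i<0)\}+o_P(1),$$

*and $\hat C-C_n$, $\hat Q-Q_n$ and $\hat A_{\hat Qw_n}-A_{v_n}$ are $o_P(1)$. If $q\ge4$, then also*

$$\sqrt n\{\hat\psi(w_n)-\psi(P_n)\}=\frac1{\sqrt n}\sum_i\iota_{\omega_n,v_n}(X_i,\varepsilon_i)+o_P(1). \tag{D.1}$$

*Proof.* By the identity of Knight (1998), the change in the weighted check loss from $\theta_n$ to $\theta_n+t/\sqrt n$ is

$$-\frac{t^T}{\sqrt n}\sum_i\omega_n(X_i)W_i\{\tau-I(\varepsilon_i<0)\}+\sum_i\omega_n(X_i)\int_0^{W_i^Tt/\sqrt n}\{I(\varepsilon_i\le e)-I(\varepsilon_i\le0)\}\,de.$$

Fix $t$. By (A1), the variance of the second sum and the distance of its mean from $t^TU_nt/2$ are both at most $CE\{\|W\|^2\min(1,\|W\|/\sqrt n)\}$. This tends to zero because $q>2$. The eigenvalues of $U_n$ are bounded above and away from zero. The convexity argument of Hjort and Pollard (1993), applied along subsequences on which $U_n$ converges, gives the first expansion.

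Consequently $\max_i|\tilde\varepsilon_i-\varepsilon_i|=O_P(n^{1/q-1/2})=o_P(h^2)$, where $h=1/\log n$. With probability tending to one, $\hat U$ lies in the semidefinite order between its two versions with indicators $I(|\varepsilon_i|\le h\pm h^2)$. Their means are $U_n+O(h)$. Averages of terms with a bounded moment of order $\min(q/2,2)>1$ fluctuate by $O_P(n^{-a})$ for some $a>0$, which is $o_P(h)$. Thus $\hat U$, $\hat C$ and $S$ are consistent.

By (A2), the $u$ eigenvectors of $S$ near the $\pm\gamma_j$ have absolute inner products at least $1/L-o_P(1)$ with $\tilde\beta$. All other eigenvectors have inner products $o_P(1)$. The correct ones are therefore selected with probability tending to one, and the remaining consistency claims follow.

If $q\ge4$, then $S-\Sigma_n=O_P(n^{-1/2})$, and (2.1) gives

$$\hat Q\tilde\beta=Q_n(\tilde\beta-\beta_n)-\mathcal T(S-\Sigma_n)+O_P(1/n).$$

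Since $w_n^T\mathcal T(S-\Sigma_n)=n^{-1}\sum_iV_{v_n}(X_i)+O_P(1/n)$, (D.1) follows. ∎

*Proof of Theorem 2(2): honesty.* The pilots are independent of the main sample. It is therefore enough to bound each one-sided error along arbitrary nonrandom sequences $(P_n,\omega_n,w_n)$ as in Lemma 3, and we may pass to subsequences. For $q<4$, Lemma 3 and Lyapunov's theorem suffice.

Let $q\ge4$ and $\mathcal B_n=\{\max_i\|X_i\|\le r_n\}$. An error outside $\mathcal B_n$ has probability $o(1)$, because $\sqrt n(\tilde\theta-\theta_n)=O_P(1)$. Pass to a subsequence on which

$$nP_n(\|X\|>r_n)\to\lambda\in[0,\infty],\qquad E\{\|X\|^4I(\|X\|>r_n)\}\to D^\circ,\qquad b(v_n)\to b^\circ.$$

If $q>4$, then $\lambda=D^\circ=0$. In general $P_n(\mathcal B_n)\to e^{-\lambda}$, so there is nothing to prove if $\lambda\ge\log(1/\alpha)$.

Assume that $\lambda<\log(1/\alpha)$ and condition on $\mathcal B_n$. The $o_P(1)$ terms of Lemma 3 remain negligible. The observations are now independent with law $P_n(\cdot\mid\|X\|\le r_n)$.

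The first term of (2.3) has mean zero given $X$, and $EV_{v_n}=0$ before conditioning. By the Cauchy–Schwarz inequality, the conditional mean of the normalized sum in (D.1) has absolute value at most

$$\{1+o(1)\}\,b(v_n)\sqrt n\,E\{\|X\|^2I(\|X\|>r_n)\}\le b^\circ\sqrt{\lambda D^\circ}+o(1). \tag{D.2}$$

The first term of (2.3) has bounded fourth moments. The second has bounded variance and is at most $Cr_n^2=o(\sqrt n)$ in absolute value. Lindeberg's condition holds, so along a further subsequence the centered sum converges to $N(0,s^2)$, where $s^2\ge0$ is the limit of its conditional variance.

Every sample moment of $X$ of order at most four has conditional variance $O(r_n^4/n)=o(1)$. Together with Lemma 3, this gives $\hat\sigma(w_n)\to s$, $\hat b(w_n)\to b^\circ$ and $\hat D\ge D^\circ-o_P(1)$. Hence, for each fixed $\lambda'\in[0,\log(1/\alpha))$,

$$\hat k(w_n)\ge s\,z(\alpha e^{\lambda'})+b^\circ\sqrt{\lambda'D^\circ}-o_P(1). \tag{D.3}$$

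If $s>0$, take $\lambda'=\lambda$. By (D.2) and (D.3), each conditional error probability is at most $\alpha e^\lambda+o(1)$. Multiplying by $P_n(\mathcal B_n)$ gives $\alpha+o(1)$.

If $s=0$, then $\bar v_n\to c\ne0$, so $b^\circ>0$. Also $D^\circ>0$, because otherwise conditioning would change the variance of $V_{v_n}$ by $o(1)$, contradicting (A3). Taking $\lambda'>\lambda$ in (D.3) shows that the conditional error probability tends to zero.

*Proof of Theorem 2(2): length.* Fix a reference law. We first show that $\int|\hat\omega-f(0|\cdot)|\,dP_{0,X}\to0$ in probability.

The number of cubes in Step 1 is bounded by a power of $\log N$. Cubes of probability below $N^{-1/2}$, together with the uncovered region, thus have vanishing total mass. With probability tending to one, every other cube contains at least $N^{1/2}/2$ observations.

Bound the residual indicators above and below as in Lemma 3, and apply Hoeffding's inequality. Uniformly over these cubes, the cube averages differ from $E_0\{f(0|X)\mid X\in\text{cube}\}$ by $o_P(1)$. These conditional means converge to $f(0|X)$ in $L^1$, since the cubes shrink and continuous functions of compact support are dense in $L^1$. Clipping can only reduce the error.

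It follows that $C_n\to J^{-1}$ in probability, which settles $q<4$.

For $q\ge4$, Lemma 3 and the law of large numbers show that $\hat k(w)$ converges in probability to $k(\sigma(Qw),\sqrt{D_q}\,b(Qw))$, uniformly on $\|w\|\le C_0$. This holds on both the second pilot and the main sample. Here we use that $k$ is continuous for $s>0$, being positively homogeneous and Lipschitz in $t$. By Lemma 1, $Q\hat w\to w_*$ and $\hat k(\hat w)\to K(D_q)$ in probability. Finally, $P_0(\mathcal B_n)\to1$ because $X$ has a moment of order above four. ∎

*Proof of the upper bound in Theorem 3.* Use (2.2) with the weight $\omega=f(0|\cdot)$ of $P_0$ and with the minimizer $w$ in $R(D_q)$. It suffices to bound the limiting truncated risk along every sequence $P_n\in\mathcal P_q$ with $\mathrm{TV}(P_n,P_0)\to0$. Along such a sequence, moments of order at most two converge by uniform integrability.

The maps $\vartheta\mapsto E_n[\omega W\{I(Y<W^T\vartheta)-\tau\}]$ converge uniformly to their version under $P_0$, whose only zero is $\theta_0$. Hence $\theta_n\to\theta_0$. Their derivatives are equicontinuous by (A1) and (A3), so the derivatives converge locally uniformly as well. Thus $U_n\to U$ and $C_n\to J^{-1}$. By (A2), also $v_n\to w$ and $A_{v_n}\to A_w$. For $q<4$ we have $w=0$, and Lemma 3 finishes the proof.

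For $q\ge4$, split $E_nV_{v_n}^2$ at $\|X\|=y$. The inner part converges to its value under $P_0$. The outer part is at most

$$b^2(v_n)(1+C/y)^4\,E_n\{\|X\|^4I(\|X\|>y)\}.$$

The last expectation is at most $My^{4-q}$ if $q>4$, and at most $M-E_0\{\|X\|^4I(\|X\|\le y)\}+o(1)$ if $q=4$. Letting $n\to\infty$ and then $y\to\infty$ gives

$$\limsup_nE_n\iota_{\omega,v_n}^2\le\sigma^2(w)+D_qb^2(w)=R(D_q).$$

The loss $\min(x^2,a)$ is bounded and Lipschitz, so (D.1) yields the same bound for the truncated risk. ∎

### E. Proof of Theorem 4

Fix a large $T$, and let $\kappa_T(x)=x/(1+\|x\|^2/T^2)^{1/2}$. Let $\check\Pi$ be the rank-$u$ projection nearest to $\hat\Pi$ that solves

$$(I-\check\Pi)\,\widehat{\mathrm{cov}}\{X,\kappa_T(\check\Pi X)\}=0, \tag{E.1}$$

and put $\check\Pi=\hat\Pi$ if there is no solution.

Consider any sequence of laws in $\mathcal P_q^*$. Let $\Gamma$ and $\Gamma_0$ be orthonormal bases of $\mathcal E$ and $\mathcal E^\perp$, and put $\Omega=\Gamma^T\Sigma\Gamma$ and $\Omega_0=\Gamma_0^T\Sigma\Gamma_0$. Let $\Pi_B$ be the projection onto the span of $\Gamma+\Gamma_0B$. Near $\Pi$, equation (E.1) is equivalent to $\Psi_n(B)=0$, where $\Psi_n$ is the sample version of

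$$\Psi(B)=\Gamma_0^T(I-\Pi_B)\,\mathrm{cov}\{X,\kappa_T(\Pi_BX)\}\,\Gamma.$$

By (6.1), $\Psi(0)=0$. Since $\kappa_T$ is bounded, $\Psi_n(0)$ is, up to $O_P(1/n)$, an average of centered terms with uniformly bounded $q$th moments.

For $T=\infty$, the derivative of $\Psi$ at zero is the map $B\mapsto\Omega_0B-B\Omega$. Its smallest singular value is at least $1/L$, by (A2). Passing to finite $T$ changes the derivative by at most $CE\{(1+\|X\|^2)\min(1,\|X\|/T)\}$, which tends to zero uniformly over the class. For large $T$, therefore, $\dot\Psi$ is within $1/(4L)$ of that map on a ball whose radius depends only on the class.

The terms averaged in $\dot\Psi_n$ are bounded by $C(1+\|X\|^2)$ and are equicontinuous in $B$ for bounded $X$. Truncation and a finite net show that $\dot\Psi_n-\dot\Psi=o_P(1)$ uniformly on the ball, and that $\dot\Psi$ is equicontinuous. By the contraction mapping theorem, with probability tending to one there is exactly one root in the ball, and it satisfies

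$$\hat B=-\dot\Psi(0)^{-1}\Psi_n(0)+o_P(n^{-1/2}).$$

Since $\hat\Pi$ is consistent by Lemma 3, this root gives $\check\Pi$.

Let $w$ minimize $\sigma$ at $P_0$, use the weight $f(0|\cdot)$ of $P_0$, and put $\check\psi=c^T\tilde\theta-w^T(I-\check\Pi)\tilde\beta$. We have

$$(I-\check\Pi)\tilde\beta=Q(\tilde\beta-\beta)-\Gamma_0\hat B\Gamma^T\beta+o_P(n^{-1/2}).$$

So $\check\psi$ is asymptotically linear along the sequence, with a centered influence function whose $q$th moment is bounded. The plug-in estimate $\check s^2$ of its variance is consistent, by Lemma 3 and the same truncation argument. Lyapunov's theorem shows that

$$\check\psi\pm\{z(\alpha)\check s+\epsilon/4\}/\sqrt n$$

is honest over $\mathcal P_q^*$. The term $\epsilon/4$ takes care of subsequences on which the variance tends to zero.

Under $P_0$, dominated convergence shows that the influence function tends in $L^2$ to (2.3) as $T\to\infty$. Its variance thus tends to $R(0)$. Choosing $T$ large completes the proof. ∎
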